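# The Number of Regularization Parameters in Truncated Conjugate Gradient Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fleming and Santos showed that certain truncated linear iterations solve regularized least-squares problems. We ask which regularized problem the conjugate gradient method solves. Let the matrix have $d$ distinct nonzero singular values, and let $1\le k<d$. For all data whose filter factors are defined and lie in $(0,2)$, the $k$th iterate minimizes a functional with $k$ fixed penalties and $k$ explicit parameters. Allowing arbitrary families of penalties, with a $C^1$ choice of parameters, we determine the least number of parameters needed near almost every data vector. It is at least $\min(k,d-k)$, with equality when the filter factors lie in $(0,2)$. Among nonnegative penalties that vanish at the origin, we also find the smallest whose regularized problem is solved in $k$ Krylov steps for all data.

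## 1. INTRODUCTION

Consider a discrete ill-posed problem

$$Ax=b, \tag{1.1}$$

where $A$ is a real $m\times n$ matrix of any rank and $b$ contains errors. Tikhonov's method stabilizes (1.1) by minimizing

$$\|Ax-b\|^2+\alpha\|Lx\|^2,\qquad \alpha>0, \tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm. One can also stop an iteration such as

$$x^{k+1}=x^k+MA^t(b-Ax^k),\qquad x^0=0, \tag{1.3}$$

before it converges. Fleming [8], for full rank, and Santos [16], for any rank, proved an equivalence between the two procedures. If $M$ is symmetric positive definite and the filter factors lie in $(0,1)$, then $x^k$ minimizes a functional (1.2) whose penalty does not depend on $b$. Versions for gradient flow and for prescribed variable step lengths appear in [2] and [17]. In all these results the iterate is linear in $b$.

The standard iteration for large problems is nonlinear. It is the conjugate gradient method for the normal equations (CGLS), whose iterate $x^k(b)$ minimizes $\|Ax-b\|$ over

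$$\mathcal K_k(b)=\operatorname{span}\{A^tb,(A^tA)A^tb,\dots,(A^tA)^{k-1}A^tb\}.$$

Its regularizing effect was established by Nemirovskii [14]. Recently, Hucker, Reiß, and Stark [12] compared its prediction error with that of Tikhonov's method, and Gerth and Soodhalter [9] related its iterates to those of conjugate gradients applied to Tikhonov's problem. These results do not identify a penalty for CGLS.

The form (1.2) fails even if $\alpha$ and $L$ are chosen after seeing $b$. Indeed, the residual $r=b-Ax^k$ is orthogonal to $Ax^k$. The equation $A^tr=\alpha L^tLx^k$ therefore forces $Lx^k=0$ and $A^tr=0$, so the iteration has already terminated.

In this paper we allow general penalties and ask *how many of their parameters must be chosen from the data*. Let $A$ have $d>k$ distinct nonzero singular values. We construct $k$ penalties that reproduce $x^k(b)$ whenever its filter factors lie in $(0,2)$. For $C^1$ parameter choices, we compute the least number of parameters needed near almost every $b$. For $2\le k\le d-2$, we show that a single penalty with a variable weight is never enough, however the weight is chosen. Finally, we find a sharp restriction on every Krylov method that is equivalent to a fixed nonnegative penalty vanishing at zero.

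The weight $P$, positive definite preconditioner $M$, and starting point $x^0$ of [16] are covered by replacing $A$, $b$, $x$ with $P^{-1/2}AM^{1/2}$, $P^{-1/2}(b-Ax^0)$, $M^{-1/2}(x-x^0)$.

Section 2 collects the lemmas. The results on CGLS are proved in Section 3, and those on fixed penalties in Section 4.

## 2. PRELIMINARY RESULTS

We write $\mathcal R$ and $\mathcal N$ for range and null space. Let $\lambda_1<\dots<\lambda_d$ be the distinct positive eigenvalues of $H=AA^t$, with spectral projectors $E_i$, and put $w_i=w_i(b)=\|E_ib\|^2$. The *grade* of $b$ is the number of nonzero $w_i$. Let $F_k$ be the space of polynomials of degree at most $k$ that vanish at zero. Then

$$Y_k=A\mathcal K_k(b)=\{g(H)b:g\in F_k\},$$

and $\dim Y_k$ is the smaller of $k$ and the grade of $b$.

The component of $b$ in $\mathcal N(A^t)$ affects neither the CGLS iterates nor the minimizers of any of our functionals. In statements about CGLS we therefore take $\mathcal R(A)$ as the data space, and we assume $1\le k<d$. We set

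$$\rho=\min(k,d-k).$$

If $b$ has grade at least $k$, then $Ax^k(b)=f_b(H)b$, where $f_b\in F_k$ is uniquely determined by

$$\sum_i w_i\,[1-f_b(\lambda_i)]\,g(\lambda_i)=0\qquad\text{for all }g\in F_k. \tag{2.1}$$

Its coefficients are rational functions of the $w_i$. The polynomial $p_b=1-f_b$ is an orthogonal polynomial for the weights $\lambda_iw_i$. Hence it has degree exactly $k$, and its zeros are real and positive.

The numbers $f_b(\lambda_i)$ are the *filter factors*. They need not lie in $[0,1]$ (see [5]). We call $b$ *admissible* if its grade is at least $k$ and $0<f_b(\lambda_i)<2$ for all $i$. This condition has a counterpart in [16, Theorem 3.2]. If $f_b(\lambda)=\lambda q(\lambda)$, it says that $M=q(A^tA)$ is positive definite and makes (1.3) convergent.

Admissible data form an open set. The next lemma, which uses a device from [14], shows that it is never empty.

**LEMMA 2.1.** *If $4w_i>\sum_{j<i}w_j$ for $i=1,\dots,d$, then $b$ is admissible for every $k$.*

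*Proof.* Let $\zeta$ be the smallest zero of $p=p_b$. On $(0,\zeta]$ we have $0\le p(\lambda)\le1-\lambda/\zeta<1$. Take $g=\lambda p/(\zeta-\lambda)$ in (2.1) and separate the terms by sign. For $\lambda_i>\zeta$, since $\lambda_i/(\lambda_i-\zeta)>1$, we obtain

$$w_i\,p(\lambda_i)^2\le\sum_{\lambda_j<\zeta}w_j\,p(\lambda_j)^2\frac{\lambda_j}{\zeta-\lambda_j}\le\frac14\sum_{j<i}w_j<w_i .$$

Thus $|p(\lambda_i)|<1$ for all $i$. ■

For any map $b\mapsto x(b)$ we write $y(b)=Ax(b)$. When $y$ is differentiable, $J$ denotes its Jacobian, and

$$S=J+J^t,\qquad \Omega=J-J^t .$$

A subspace $W$ is *isotropic* if $u^t\Omega v=0$ for all $u,v\in W$. Jacobians of conjugate gradient iterates were computed in [10]. We need the following form.

**LEMMA 2.2.** *Let $b$ have grade at least $k$, let $\Pi$ be the orthogonal projector onto $Y_k$, and let $G=p_b(H)$. For CGLS,*

$$J=I-G+2\Pi G. \tag{2.2}$$

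*If $b$ is admissible, then $S$ is positive definite. If $b$ has grade $d$, then $\operatorname{rank}\Omega=2\rho$.*

*Proof.* Let $\dot f$ be the derivative of $f_b$ in a direction $h$. Differentiating (2.1) shows that $2Gh-\dot f(H)b$ is orthogonal to $Y_k$. Since $\dot f(H)b\in Y_k$, it equals $2\Pi Gh$, and (2.2) follows. Relative to $Y_k\oplus Y_k^\perp$,

$$J=\begin{bmatrix}I+G_{11}&G_{12}\\-G_{12}^t&I-G_{22}\end{bmatrix}.$$

For admissible $b$ we have $\|G\|<1$, so $S$ is positive definite. Moreover,

$$\operatorname{rank}\Omega=2\operatorname{rank}G_{12}=2[\dim(Y_k+GY_k)-k].$$

Division by $p_b$ gives $F_{2k}=F_k+p_bF_k$. Hence $Y_k+GY_k=Y_{2k}$, which has dimension $\min(2k,d)$ when the grade is $d$. ■

A *penalty* is any function $\Phi:\mathbb R^n\to(-\infty,\infty]$. When we say that a point minimizes

$$\|Ax-b\|^2+\Phi(x), \tag{2.3}$$

we understand that the minimum is finite. Define the convex function

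$$\psi(b)=\sup_x\,[\,2b^tAx-\|Ax\|^2-\Phi(x)\,].$$

If $x(b)$ minimizes (2.3), then it attains this supremum, and consequently

$$\psi(b')\ge\psi(b)+2y(b)^t(b'-b)\qquad\text{for all }b'. \tag{2.4}$$

This is the usual link between regularized solutions and convex potentials; see Gribonval and Nikolova [11].

**LEMMA 2.3.** *Let $\gamma$ be an absolutely continuous curve on $[0,1]$. Suppose that $x(b)$ minimizes (2.3) at every point of $\gamma$, and that $y$ is bounded on $\gamma$. Then*

$$\psi(\gamma(1))-\psi(\gamma(0))=2\int_0^1y(\gamma(t))^t\gamma'(t)\,dt .$$

*Proof.* By (2.4), $\psi$ is Lipschitz on the curve, so $\psi\circ\gamma$ is absolutely continuous. Also by (2.4), the function $\tau\mapsto\psi(\gamma(\tau))-2y(\gamma(t))^t\gamma(\tau)$ is least at $\tau=t$. For almost every $t$ its derivative there exists, and so it is zero. ■

We call $x(\cdot)$ an *$s$-parameter regularization* on an open set $U$ if there are penalties $\Phi(\cdot\,;a)$, $a\in\mathbb R^s$, and a $C^1$ map $\alpha:U\to\mathbb R^s$ such that $x(b)$ minimizes

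$$\|Ax-b\|^2+\Phi(x;\alpha(b))$$

for every $b\in U$. Nothing is assumed about the dependence of $\Phi$ on either argument. Some condition on $\alpha$ is necessary, since otherwise one real number could encode $x(b)$.

The next lemma adapts ideas from the theory of demand: the rank condition of Browning and Chiappori [3], and the convex Darboux theorem of Ekeland and Nirenberg [7] (see also Bryant [4]).

**LEMMA 2.4.** *Let $x(\cdot)$ be $C^\infty$ near $b_0$.*

(a) *If it is an $s$-parameter regularization near $b_0$, then at points arbitrarily close to $b_0$ there is an isotropic subspace of codimension at most $s$ on which $S$ is positive semidefinite.*

(b) *Suppose that $\Omega$ has constant rank near $b_0$, and that at $b_0$ there is an isotropic subspace $W$ of codimension $s$ on which $S$ is positive definite. Then $x(\cdot)$ is an $s$-parameter regularization near $b_0$.*

*Proof.* (a) In a small open neighborhood of $b_0$, choose $b$ at which $D\alpha$ has maximal rank. By the constant rank theorem, the level set of $\alpha$ through $b$ is locally a $C^1$ manifold with tangent space $W=\mathcal N(D\alpha(b))$. Parametrize it by a $C^1$ map $\varphi(z)=b+z+o(\|z\|)$, $z\in W$. The penalty is the same at all its points.

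For $u,v\in W$, apply Lemma 2.3 to the closed curve $\gamma(t)=\varphi(\varepsilon u\cos t+\varepsilon v\sin t)$. We get

$$0=\int_0^{2\pi}[y(\gamma)-y(b)]^t\gamma'\,dt=\pi\varepsilon^2\,v^t\Omega u+o(\varepsilon^2).$$

So $W$ is isotropic. Adding two instances of (2.4) gives $[y(b')-y(b)]^t(b'-b)\ge0$ on the level set. Hence $u^tSu\ge0$ on $W$.

(b) By Darboux's theorem, a smooth closed 2-form of constant rank has constant coefficients in suitable local coordinates [1, Section 5.1]. Apply this to $d(y^t\,db)$, whose matrix is $-\Omega$. Write the coordinates as $b=\varphi(z)$, with $z$ in a ball about zero and $\varphi(0)=b_0$. After a linear change we may assume $D\varphi(0)=I$. Let $\alpha(b)$ be the class of $z$ modulo $W$.

Each level set of $\alpha$ is convex in these coordinates, and $y^t\,db$ is closed on it. So $y^t\,db=d\chi$ there for some function $\chi$. Take two points $b=\varphi(z)$ and $b'=\varphi(z+h)$ of the level set, and put $z_t=z+th$. Then

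$$\chi(b')-\chi(b)-y(b)^t(b'-b)=\int_0^1\!\!\int_0^t[D\varphi(z_t)h]^t\,J(\varphi(z_\tau))\,D\varphi(z_\tau)h\;d\tau\,dt .$$

Since $h\in W$, this is nonnegative if the ball is small. Define

$$\Phi(x;a)=\sup_{\alpha(b')=a}[\,2(Ax)^tb'-2\chi(b')\,]-\|Ax\|^2$$

for the values $a$ taken by $\alpha$, and arbitrarily for other $a$. For $a=\alpha(b)$, the functional is at least $\|b\|^2-2\chi(b)$. At $x=x(b)$ the supremum is attained at $b'=b$, so equality holds. ■

It remains to compute the least codimension. Let $n_-$ denote the number of negative eigenvalues of a Hermitian matrix. The decomposition in the following proof is a simple case of Williamson's normal form [18].

**LEMMA 2.5.** *Let $S$ be real symmetric, let $\Omega$ be real skew-symmetric of rank $2r$, and put*

$$\sigma=\max_{t\ge0}\,n_-(S+\mathrm it\Omega).$$

(a) *We have $\sigma\ge r$. Every isotropic subspace on which $S$ is positive semidefinite has codimension at least $\sigma$.*

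(b) *Suppose that $S$ is positive definite, or that the polynomial $\det(S+t\Omega)$ has exactly $2r$ distinct complex roots. Then $S$ is positive definite on some isotropic subspace of codimension $\sigma$. In the first case $\sigma=r$.*

*Proof.* (a) The matrix $\mathrm i\Omega$ has $r$ negative eigenvalues, so large $t$ gives $\sigma\ge r$. On the complexification of a subspace as described, every $S+\mathrm it\Omega$ is positive semidefinite. This gives the second assertion.

(b) If $S$ is positive definite, take any maximal isotropic subspace. Its codimension is $r$, and (a) gives $\sigma=r$.

In the second case let $Z=\mathcal N(\Omega)$. The polynomial has degree at most $2r$, and its coefficient of $t^{2r}$ is a nonzero multiple of the determinant of the form $S$ on $Z$. So this form is nondegenerate. Let $\nu$ be its number of negative eigenvalues.

Restrict both forms to the $S$-orthogonal complement of $Z$. There $\Omega$ is nondegenerate and $T=\Omega^{-1}S$ has simple eigenvalues. They are nonzero, because the polynomial is even. If $Tu=\mu u$ and $Tv=\mu'v$, then

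$$u^tSv=\mu'\,u^t\Omega v=-\mu\,u^t\Omega v .$$

Thus $u$ and $v$ are orthogonal for both forms unless $\mu+\mu'=0$. The complement therefore splits into the following real blocks, mutually orthogonal for both forms.

(i) One block is $V_-\oplus V_+$, where $V_\pm$ belongs to the eigenvalues with $\pm\operatorname{Re}\mu>0$. Both subspaces have the same dimension $h$, and both forms vanish on each. In dual coordinates $\xi$ on $V_-$ and $\eta$ on $V_+$, the skew form is $\xi^t\tilde\eta-\tilde\xi^t\eta$ and the quadratic form is $2\xi^tB\eta$, where $B=T|_{V_+}$.

No two eigenvalues of $B$ sum to zero, so $XB+B^tX=I$ has a symmetric solution $X$. The subspace $\xi=X\eta$ is isotropic, has codimension $h$, and $S$ is positive definite on it. On this block $S+\mathrm it\Omega$ is nonsingular and vanishes on a subspace of half the dimension. So it has exactly $h$ negative eigenvalues.

(ii) The other blocks are $r-h$ planes, one for each pair of imaginary eigenvalues. In suitable coordinates the forms on a plane are $\xi\tilde\eta-\tilde\xi\eta$ and $a(\xi^2+\eta^2)$. The numbers $|a|$ are nonzero and distinct, and $S+\mathrm it\Omega$ has eigenvalues $a\pm t$.

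Let $a_1>a_2>\cdots$ be the positive values of $a$, and let $c_1>c_2>\cdots$ be the moduli of the negative ones. For $t\ge0$,

$$n_-(S+\mathrm it\Omega)=\nu+r+\#\{l:c_l>t\}-\#\{j:a_j\ge t\}.$$

Put $\delta=\sigma-\nu-r$, which is nonnegative. For $l>\delta$, letting $t$ increase to $c_l$ shows that $a_{l-\delta}$ exists and exceeds $c_l$. In the sum of the two corresponding planes, take the vectors $(\xi,\eta,\xi,-\eta)$. They form an isotropic subspace on which $S$ is positive definite.

Take also a line in each remaining positive plane, the subspace found in (i), and a maximal positive subspace of $Z$. At most $\delta$ negative planes remain, and from them we take nothing. The sum of these subspaces is isotropic and positive, and its codimension is at most $\nu+r+\delta=\sigma$. Equality follows from (a). ■

## 3. EQUIVALENCE FOR CONJUGATE GRADIENTS

We begin with the counterpart of [16, Theorem 3.2].

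**THEOREM 3.1.** *There are penalties $\Phi_1,\dots,\Phi_k$, depending only on $A$ and $k$, such that for every admissible $b$ the iterate $x^k(b)$ is the unique minimizer of*

$$\|Ax-b\|^2+\sum_{j=1}^k\alpha_j\Phi_j(x),\qquad \alpha_j=b^t(AA^t)^jb>0. \tag{3.1}$$

*Proof.* On the open convex set $\{f\in F_k:0<f(\lambda_i)<2\text{ for all }i\}$, consider

$$D_x(f)=\sum_i w_i(Ax)\left[\frac1{f(\lambda_i)}+\log f(\lambda_i)\right]. \tag{3.2}$$

The second derivative of $1/t+\log t$ is $(2-t)/t^3$, and a nonzero element of $F_k$ has fewer than $k$ positive zeros. So $D_x$ is strictly convex when $Ax$ has grade at least $k$.

Let $\mathcal X$ be the set of $x\in\mathcal R(A^t)$ such that $Ax$ has grade at least $k$ and $D_x$ has a critical point. This point is unique, and we define the penalties by writing it as

$$f^x(\lambda)=\sum_{j=1}^k\Phi_j(x)\lambda^j .$$

Outside $\mathcal X$ we set every $\Phi_j=\infty$.

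Let $x\in\mathcal X$, $f=f^x$, and $c=f(H)^{-1}Ax$. The equations for a critical point are

$$\sum_i\frac{w_i(Ax)}{f(\lambda_i)^2}\,[1-f(\lambda_i)]\,g(\lambda_i)=0\qquad\text{for all }g\in F_k .$$

These are the equations (2.1) for the data $c$. Hence $f=f_c$ and $x=x^k(c)$. Conversely, if $b$ is admissible, the same equations show that $x^k(b)\in\mathcal X$, with $f=f_b$ and $c=b$.

For any $x\in\mathcal X$, the residual $c-Ax$ is orthogonal to $Ax$, so $\|Ax\|^2=c^tf(H)c$. Also $\sum_j\alpha_j\Phi_j(x)=b^tf(H)b$. Therefore (3.1) equals

$$\|b\|^2+(b-c)^tf(H)(b-c).$$

Since $f(H)$ is positive definite, this is at least $\|b\|^2$. Equality holds exactly when $c=b$, that is, when $x=x^k(b)$. ■

We now determine how many parameters are necessary. For $b$ of grade at least $k$, define

$$\sigma(b)=\max_{t\ge0}\,n_-(S+\mathrm it\Omega),$$

where $S$ and $\Omega$ are formed from the matrix (2.2).

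**THEOREM 3.2.** *Let $b$ have grade $d$.*

(a) *If $x^k(\cdot)$ is an $s$-parameter regularization near $b$, then $s\ge\sigma(b)\ge\min(k,d-k)$.*

(b) *If $b$ is admissible, the least such $s$ is $\min(k,d-k)$.*

(c) *For almost every $b$, admissible or not, the least such $s$ is $\sigma(b)$.*

*Proof.* The data of grade $d$ form an open set, on which $\operatorname{rank}\Omega=2\rho$ by Lemma 2.2. Negative eigenvalues persist under small perturbations, so $\sigma(b')\ge\sigma(b)$ for $b'$ near $b$. Thus (a) follows from Lemmas 2.4(a) and 2.5(a). For admissible $b$ the matrix $S$ is positive definite, and (b) follows from Lemmas 2.5(b) and 2.4(b).

The same lemmas give (c) once we know that $\det(S+t\Omega)$ has exactly $2\rho$ distinct roots for almost every $b$. Its coefficient of $t^{2\rho}$ and its discriminant are rational functions of $b$. So it suffices to find one such $b$ of grade $d$.

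Choose a unit eigenvector $e_l$ for each $\lambda_l$. In the rest of the proof, $i\le d-k<j$. Let

$$b=\sum_je_j+\varepsilon\sum_i\tau^ie_i,\qquad p(\lambda)=\prod_j(1-\lambda/\lambda_j),$$

with $\tau>0$. Then $0<p(\lambda_i)<1$ and $G=p(H)+O(\varepsilon^2)$. At $\varepsilon=0$ we have $\Pi G=0$, so $S=2[I-p(H)]$ is positive definite.

Let $\ell_j\in F_k$ equal one at $\lambda_j$ and zero at the other roots of $p$. The vectors

$$\ell_j(H)b=e_j+\varepsilon\sum_i\tau^i\ell_j(\lambda_i)e_i$$

span $Y_k$. The matrix $\Omega=2(\Pi G-G\Pi)$ vanishes on the orthogonal complement of $e_1,\dots,e_d$. Up to terms of order $\varepsilon^2$, its only nonzero entries are

$$e_j^t\Omega e_i=-e_i^t\Omega e_j=2\varepsilon\tau^ip(\lambda_i)\ell_j(\lambda_i).$$

Hence, as $\varepsilon\to0$, the matrix $\varepsilon^{-1}S^{-1}\Omega$ has a limit whose nonzero eigenvalues are $\pm\mathrm i$ times the nonzero singular values of the $(d-k)\times k$ matrix

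$$C_{ij}=\tau^i\,p(\lambda_i)\,[1-p(\lambda_i)]^{-1/2}\,\ell_j(\lambda_i).$$

The first $\rho$ rows of $C$ are independent, since evaluations at $\rho\le k$ distinct positive points are independent on $F_k$. For $h\le\rho$, the product of the $h$ largest singular values is the norm of the matrix of $h\times h$ minors. As $\tau\to0$, this has exact order $\tau^{1+\dots+h}$. So the $h$th singular value has exact order $\tau^h$.

For small $\tau$ the $\rho$ singular values are therefore positive and distinct. Fix such a $\tau$. For small $\varepsilon>0$, the matrix $S^{-1}\Omega$ has $2\rho$ distinct nonzero eigenvalues, as required. ■

The lower bound is local. It therefore also applies to CGLS with a stopping rule, on any open set where the stopping index is constant.

For a single penalty with a variable weight, we can dispense with all regularity of the parameter choice. The proof constructs what is called a Ville cycle in consumer theory [13].

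**THEOREM 3.3.** *Let $2\le k\le d-2$, and let $U$ be a nonempty open set of data. There are no penalty $\Phi$ and function $\alpha:U\to(0,\infty)$ such that $x^k(b)$ minimizes $\|Ax-b\|^2+\alpha(b)\Phi(x)$ for all $b\in U$.*

*Proof.* We may assume that all $b\in U$ have grade $d$. The 1-form $\theta=(b-y)^t\,dy$ satisfies $d\theta(u,v)=u^t\Omega v$, which has rank $2\rho\ge4$. So $\theta\ne0$ at some $b_0\in U$, and no hyperplane is isotropic there. Choose vectors $u,v,z$ such that, at $b_0$,

$$\theta(u)=\theta(v)=0,\qquad u^t\Omega v=2,\qquad\theta(z)=1.$$

On the plane $b_0+\xi u+\eta v$, the form $\theta$ vanishes at the origin. Its linear part has exterior derivative $2\,d\xi\wedge d\eta$, so it equals $\xi\,d\eta-\eta\,d\xi+dq$ for a quadratic form $q$. On the surface $b_0+\xi u+\eta v-q(\xi,\eta)z$ we consequently have

$$\theta=\xi\,d\eta-\eta\,d\xi+O(\xi^2+\eta^2).$$

A small circle in $(\xi,\eta)$ thus gives a smooth $2\pi$-periodic curve $\gamma$ in $U$ with $\theta(\gamma')>0$ everywhere. Uniformly in $t$,

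$$\|y(\gamma(t+h))-\gamma(t)\|^2=\|y(\gamma(t))-\gamma(t)\|^2-2h\,\theta(\gamma'(t))+O(h^2).$$

Take $h=2\pi/N$ with $N$ a large integer. Then $x^k(\gamma(t+h))$ fits the data $\gamma(t)$ strictly better than $x^k(\gamma(t))$ does. Since the latter is a minimizer,

$$\Phi(x^k(\gamma(t+h)))>\Phi(x^k(\gamma(t))).$$

After $N$ steps we return to the starting point, a contradiction. ■

The hypothesis on the filter factors in Theorem 3.1 cannot be dropped in general.

**COROLLARY 3.4.** *Let $k\ge2$, and let $H$ have $N$ eigenvalues in $[3\lambda_k,\lambda_d/2]$, counted with multiplicity. There is a nonempty open set of data near each point of which $x^k(\cdot)$ is not an $s$-parameter regularization for any $s<N$.*

*Proof.* Take $b$ of grade $k$, with components at $\lambda_1,\dots,\lambda_k$ if $k$ is even, and at $\lambda_1,\dots,\lambda_{k-1},\lambda_d$ if $k$ is odd. These are the zeros of $p_b$, so $p_b\ge2$ on $[3\lambda_k,\lambda_d/2]$. Since $\Pi G=0$, the matrix $S=2(I-G)$ has at least $N$ negative eigenvalues. The same holds at all nearby data of grade $d$, and Theorem 3.2(a) applies. ■

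For singular values $j^{-a}$, $j=1,\dots,d$, with $a>0$ and $k\ge2$ fixed, $N$ grows in proportion to $d$. So no fixed number of parameters describes even two steps of CGLS, for all data, as the discretization is refined.

## 4. EQUIVALENCE WITH A FIXED PENALTY

We now ask whether another nonlinear Krylov method could keep a fixed penalty, as in [8, 16], and still adapt to the data as CGLS does. In this section $k\ge1$ and $b\in\mathbb R^m$ are arbitrary.

We call $\Phi$ a *$k$-step penalty* if $\Phi\ge0$, $\Phi(0)=0$, and (2.3) has a minimizer in $\mathcal K_k(b)$ for every $b$. Neither convexity nor continuity is assumed. Let

$$\mathcal C=\{f\in F_k:0\le f(\lambda_i)\le1\text{ for all }i\}.$$

With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define

$$\Phi_*(x)=\min_{f\in\mathcal C}\sum_i\frac{w_i(Ax)}{f(\lambda_i)}-\|Ax\|^2. \tag{4.1}$$

This is a lower envelope of quadratic penalties of the kind found in [8, 16].

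**THEOREM 4.1.** *The function $\Phi_*$ is a $k$-step penalty, and every $k$-step penalty satisfies $\Phi\ge\Phi_*$.*

*Proof.* Clearly $\Phi_*\ge0=\Phi_*(0)$. For $f\in\mathcal C$,

$$2b^tAx-\sum_i\frac{w_i(Ax)}{f(\lambda_i)}\le b^tf(H)b,$$

with equality when $Ax=f(H)b$. Choose $f\in\mathcal C$ to maximize $b^tf(H)b$. Then the vector $x\in\mathcal K_k(b)$ with $Ax=f(H)b$ minimizes (2.3) for $\Phi_*$.

Now let $\Phi$ be any $k$-step penalty, with minimizers $x(b)\in\mathcal K_k(b)$. From $\Phi\ge0=\Phi(0)$ we get $0\le\psi(b)\le\|b\|^2$ and $\|y(b)\|\le2\|b\|$. We claim that

$$\psi(b)\le\max_{f\in\mathcal C}b^tf(H)b. \tag{4.2}$$

Fix $b$, and choose unit eigenvectors $e_i$ for $\lambda_i$ with $E_ib=\sqrt{w_i}\,e_i$. For $v\in[0,\infty)^d$ put

$$\Gamma(v)=\psi\Big(\sum_i\sqrt{v_i}\,e_i\Big).$$

Then $\psi(b)=\Gamma(w)$ and $\Gamma(v)\le\sum_iv_i$.

First, $\Gamma$ is nondecreasing in each variable. Indeed, if $c$ is a combination of the $e_j$ with $j\ne i$, then so is $y(c)$. By (2.4), the convex function $t\mapsto\psi(c+te_i)$ is least at $t=0$.

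Second, $\Gamma(v)=\Gamma(v')$ whenever $\sum_i(v_i'-v_i)g(\lambda_i)=0$ for all $g\in F_k$. To see this, use the absolutely continuous curve

$$\gamma(t)=\sum_i[(1-t)v_i+tv_i']^{1/2}e_i .$$

For each $t\in(0,1)$ we have $y(\gamma(t))=g(H)\gamma(t)$ with some $g\in F_k$. Hence $2y^t\gamma'=\sum_i(v_i'-v_i)g(\lambda_i)=0$, and Lemma 2.3 applies.

The right side of (4.2) is a feasible and bounded linear program. By duality there are multipliers $v,z\ge0$ such that $\sum_iv_i$ equals its value and

$$\sum_i(w_i+z_i-v_i)g(\lambda_i)=0\qquad\text{for all }g\in F_k .$$

Thus $\Gamma(w)\le\Gamma(w+z)=\Gamma(v)\le\sum_iv_i$, which is (4.2).

From (4.2) and the definition of $\psi$,

$$\|Ax\|^2+\Phi(x)\ge\sup_b\min_{f\in\mathcal C}\,[\,2b^tAx-b^tf(H)b\,].$$

The bracket is continuous, concave in $b$, and affine in the vector $(f(\lambda_i))$, which ranges over a compact convex set. So the supremum and the minimum may be exchanged [15, Corollary 37.3.2]. For fixed $f$ the supremum is $\sum_iw_i(Ax)/f(\lambda_i)$, and the result follows. ■

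A *$k$-step scheme* assigns to $(A,b)$ a vector $x(A,b)=q(A^tA)A^tb$, where $q$ has degree less than $k$ and depends only on the numbers $b^tH^jb$, $j\ge0$. This dependence is otherwise arbitrary. The Landweber, Chebyshev, steepest descent, and CGLS methods are examples. Methods that probe $A$ with additional vectors are not included.

**THEOREM 4.2.** *Fix a $k$-step scheme and $\beta>0$. Suppose that for every matrix $A$, of any size, with $\|A\|\le\beta$ there is a penalty $\Phi\ge0$ with $\Phi(0)=0$ such that $x(A,b)$ minimizes (2.3) for all $b$. Then for all such $A$ and all $b$,*

$$\|x(A,b)\|\le\frac{2k^2}{\beta^2}\|A^tb\|, \tag{4.3}$$

*and the constant is best possible among such schemes. If also $x(A,tb)=t\,x(A,b)$ for $t>0$, then*

$$b^t[b-Ax(A,b)]\ge\sum_i\max\Big(0,\,1-\frac{k^2\lambda_i}{\beta^2}\Big)w_i. \tag{4.4}$$

*The only scheme that satisfies the hypothesis for every $\beta$ is $x=0$.*

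*Proof.* The last assertion follows from (4.3). For the others we scale so that $\beta=1$.

Adjoin to $A$ a diagonal block with entries $\sin(j\pi/2k)$, $j=1,\dots,k$, and extend $b$ by zeros. The numbers $b^tH^jb$ do not change, so $x=x(A,b)$ is extended by zeros. It is therefore enough to treat the enlarged problem.

Now every $f\in\mathcal C$ satisfies $0\le f\le1$ at the points $\sin^2(j\pi/2k)$, $j=0,\dots,k$. Duffin and Schaeffer [6] proved that a polynomial $g$ of degree at most $k$ with $|g(\cos(j\pi/k))|\le1$ for $j=0,\dots,k$ satisfies $|g'|\le k^2$ on $[-1,1]$. Taking $g(t)=1-2f((1-t)/2)$, we find $f(\lambda)\le k^2\lambda$ on $[0,1]$.

Since $x\in\mathcal R(A^t)$, Theorem 4.1 and comparison with the zero vector give

$$\frac{\|x\|^2}{k^2}=\sum_i\frac{w_i(Ax)}{k^2\lambda_i}\le\|Ax\|^2+\Phi(x)\le2b^tAx\le2\|A^tb\|\,\|x\|.$$

This proves (4.3). In the homogeneous case, Lemma 2.3 on the segment from $0$ to $b$ gives $\psi(b)=b^tAx$. Then (4.4) follows from (4.2).

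For sharpness, let $T_k$ be the Chebyshev polynomial, and put

$$f(\lambda)=\lambda q(\lambda)=\tfrac12[1-T_k(1-2\lambda)],\qquad\kappa=[b^tf(H)b]^{1/2}.$$

Set $x(A,b)=\kappa^{-1}q(A^tA)A^tb$ if $\kappa\ge\frac12$, and $x(A,b)=0$ otherwise. Let $\Phi(x)=1-\|Ax\|^2$ on the set where $\sum_iw_i(Ax)/f(\lambda_i)=1$. Let $\Phi(0)=0$, and let $\Phi=\infty$ elsewhere. Then $\Phi\ge0$, because $0\le f\le1$ on $[0,1]$.

On that set, (2.3) equals $\|b\|^2+1-2b^tAx$. By the Cauchy–Schwarz inequality this is at least $\|b\|^2+1-2\kappa$, and for $\kappa>0$ equality holds when $Ax=f(H)b/\kappa$. So the scheme minimizes (2.3). For the $1\times1$ matrix $A=\sqrt\lambda$ and $\kappa=\frac12$, we have $\|x\|/\|A^tb\|=2q(\lambda)$, which tends to $2k^2$ as $\lambda\to0$. ■

Suppose that $b=Ax^*$, where $x^*$ is a right singular vector with singular value $\mu>0$. By (4.3), a scheme as in Theorem 4.2 needs $k>\beta/(2\mu)$ to bring the relative error below one half. CGLS recovers $x^*$ in one step.

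**EXAMPLE.** Take $k=1$. On $\mathcal R(A^t)$, the formula (4.1) becomes

$$\Phi_*(x)=\|A\|^2\|x\|^2-\|Ax\|^2 .$$

This is the penalty found in [16] for one Landweber step, at the limiting step length $\omega=\|A\|^{-2}$.

For CGLS, the critical point of (3.2) gives $\Phi_1(x)=\|x\|^2/\|Ax\|^2$. Thus (3.1) becomes

$$\|Ax-b\|^2+\|A^tb\|^2\,\frac{\|x\|^2}{\|Ax\|^2}. \tag{4.5}$$

In this case admissibility is unnecessary. For every $b$ with $A^tb\ne0$ and every $x$ with $Ax\ne0$,

$$\|Ax\|^2+\|A^tb\|^2\frac{\|x\|^2}{\|Ax\|^2}\ge2\|A^tb\|\,\|x\|\ge2b^tAx .$$

Both equalities hold exactly at $x^1(b)=(\|A^tb\|^2/\|AA^tb\|^2)A^tb$. This is therefore the unique minimizer of (4.5) on $Ax\ne0$.
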